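# Bézout identities and the gluing of nonlinear flat systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two controllable linear systems with constant coefficients, driven by the same scalar input, form a flat system exactly when their characteristic polynomials are coprime. We study how far this Bézout criterion extends to analytic nonlinear systems, in the local and generic sense.

Suppose that the two systems have orders $a\ge4$ and $b\ge 2a+2$, and that their gluing is flat. We prove that the smaller one is then $x'=Mx+uv$ or $x'=Mx+v+ux$, up to changes of state and input. Examples show that this fails for $b=a$, and for $a=3$ with $b$ arbitrarily large. The range $a<b<2a+2$ is left open. When the smaller system is linear, we find all flat gluings.

For a discretized semilinear rod heated at an interior node, with at least three nodes on each side, we classify the flat cases with no restriction on the ratio of lengths. On a uniform rod, nonlinear sources can only sit at the ends or at distances $2a,4a,\dots$ from the heater, where $a$ is the length of the shorter side.

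## Introduction

### Bézout relations and common inputs

A rod whose temperature is imposed at an interior point consists of two rods with the same input. Ollivier [9] starts from this remark. He shows that the systems $u=A(\partial_t)z_1$ and $u=B(\partial_t)z_2$ have a flat gluing iff $\gcd(A,B)=1$, a Bézout relation giving the flat output [9, th. 6]. For the discretized heat equation, $A$ and $B$ are Chebyshev polynomials, and he computes the relation by folding a paper tape.

Discretization is also a way of extending flatness to nonlinear PDEs [10]. Each half of a discretized rod remains flat when nonlinear sources are added. It is therefore natural to ask when two nonlinear flat systems can be glued.

### Nonlinear flat systems

Flatness was introduced in [3]. With one input, it amounts to static feedback linearizability [2, 11], which is tested by Lie brackets [1, 5]. This decides any given example, but does not describe the pairs that pass the test.

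Triangular perturbations are known to preserve flatness; see Yang, Welde and Matni [13]. Zelazo and Faulwasser [14] study consensus networks, and give one that is flat with linear agents but not with nonlinear ones. We know of no earlier structure theorem for flat gluings of nonlinear systems.

Three classical ideas will be used:

- separation of variables to obtain constant structure coefficients, as in the superposition theorem of Lie and Scheffers [8];
- the ruled manifold criterion [12];
- the linear error dynamics of systems with output injection [6].

### How far the Bézout criterion extends

Call $x'=Mx+uv$ *linear* and $x'=Mx+v+ux$ *homothetic*, where $M$ is a constant matrix and $v$ a constant vector. Let $N(a)$ be the least integer such that, in every flat gluing of orders $a$ and $b\ge N(a)$, the first system is equivalent to one of these. Our main result (th. 7, with examples 5 and 6) is
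$$a+1\le N(a)\le 2a+2\quad\text{for } a\ge4,\qquad N(3)=\infty .$$

The larger system is much less constrained. If the smaller one is $u=A(\partial_t)z_1$, the larger one may have an arbitrary nonlinear quotient in the division by $A$. Its remainder must be linear and prime to $A$ (th. 3).

For discretized semilinear rods with $3\le a\le b$, the answer is complete (th. 11). One of the flat cases is a rod heated at its midpoint with nonlinear losses at both ends, although the insulated linear rod is then not controllable.

### Plan of the paper

Section 1 recalls the flatness criterion and applies it to a gluing. Section 2 treats the case of a linear factor and gives the examples. The rigidity theorem is proved in section 3. Discretized rods are classified in section 4, and section 5 gives two continuous counterparts.

## 1. Flatness for nonlinear single input systems

### 1.1. General results

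All data are real analytic. All statements are local and generic, so we freely pass to smaller nonempty open sets. The *order* of $x'=F(x,u)$, $u\in\mathbf R$, is the dimension of $x$. Two systems are *equivalent* if they differ by a change of state coordinates and a change of input $u\mapsto\rho(u)$. Feedback is not allowed, since the input is shared.

For $F=f+ug$, we put $DX=[X,f]$ for a vector field $X$, and $Dh=-fh$ for a function $h$. Then $D$ satisfies the Leibniz rule for $[X,Y]$, $hX$ and $Xh$. We write $g_i=D^ig$, and $\Gamma_k$ for the distribution spanned by $g_0,\dots,g_k$. The following is classical [1, 2, 5, 11].

**Theorem 1.** — *A single input system of order $n$ is flat iff there is a function $z(x)$ such that $z,\dots,z^{(n-1)}$ do not depend on $u$ and are coordinates, while $z^{(n)}$ depends on $u$. The direction of $\partial_uF$ is then independent of $u$.*

*If $F=f+ug$, the system is flat iff $g_0,\dots,g_{n-1}$ is a frame and every $\Gamma_k$ is involutive. Then $\Gamma_k$ is the common kernel of $dz,\dots,dz^{(n-2-k)}$.*

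We shall also use an elementary fact.

$(*)$ *If the $g_i$ span the tangent space and $\mathcal Z$ is a $D$-stable distribution of codimension $p$, then $g_0,\dots,g_{p-1}$ is a frame modulo $\mathcal Z$.*

Indeed, once some $g_k$ depends on its predecessors modulo $\mathcal Z$, so do all the later ones.

### 1.2. Gluing two systems

The *gluing* of the systems $\Sigma_i:\ x_i'=F_i(x_i,u)$, $i=1,2$, of orders $a,b\ge1$, is the system with state $(x_1,x_2)$ and input $u$.

When both are affine in $u$, we keep the notation $f,g_i$ for $\Sigma_1$. We write $h_i$ for the corresponding fields of $\Sigma_2$, and $G_i=g_i+h_i$ for those of the gluing. Let $\mathfrak g_k$ be the span of $g_0,\dots,g_k$ *over the constants*, and $\mathfrak g=\bigcup_k\mathfrak g_k$.

**Lemma 2.** — *Assume that the gluing is flat.*

*i) After a common change of input, both systems are affine in $u$. Both are flat.*

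*ii) $\mathfrak g_k$ is a Lie algebra for $k\le b-1$.*

*iii) There are $\gamma,\gamma'\in\mathfrak g_{b-1}$ such that $x_1'=(f-\gamma)+u\,(g_b-\gamma')$ is flat.*

*Proof.* — By th. 1, $\partial_u^2F=\alpha\,\partial_uF$ for $F=(F_1,F_2)$. Neither $\partial_uF_i$ vanishes, since in a flat system every nonconstant function of the state has a derivative that involves $u$. So $\alpha$ is a function of $(x_1,u)$ and also of $(x_2,u)$, hence of $u$ alone. Taking $\rho''=\alpha\rho'$ with $\rho'\neq0$ makes $F$ affine in $\rho(u)$.

By $(*)$, $g_0,\dots,g_{a-1}$ and $h_0,\dots,h_{b-1}$ are frames. For $i,j\le k$ we have
$$[G_i,G_j]=\sum_{l\le k}c_l(x_1,x_2)\,G_l .$$
Fixing $x_2$, or $x_1$, shows that each system is flat. If $k\le b-1$, the second component shows that the $c_l$ depend on $x_2$ only. Fixing $x_2$ in the first component then gives ii).

Let $z$ be a flat output. The functions $z,\dots,z^{(a-1)}$ are independent first integrals of $G_0,\dots,G_{b-1}$, so they are coordinates on a slice $x_2=\text{const}$. Subtract from the drift of the gluing, and from $G_b$, the constant combinations of $G_0,\dots,G_{b-1}$ that make them tangent to this slice. The first resulting field sends $z^{(j)}$ to $z^{(j+1)}$ for $j<a$. The second kills $z,\dots,z^{(a-2)}$ but not $z^{(a-1)}$. This proves iii). ∎

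## 2. Nonlinear Bézout relations

### 2.1. The case of a linear factor

**Theorem 3.** — *Let $\Sigma_1$ be $u=A(\partial_t)z_1$, with $A$ monic of degree $a$, and let $\Sigma_2$ have order $b\ge a$. The gluing is flat iff $\Sigma_2$ has a flat output $z_2$ such that*
$$u=A(\partial_t)\,R\big(z_2,\dots,z_2^{(b-a)}\big)+S(\partial_t)z_2,$$
*where $R$ is a function and $S$ is a polynomial of degree less than $a$, prime to $A$. If $PA+QS=1$, a flat output of the gluing is $z=P(\partial_t)z_2+Q(\partial_t)(z_1-R)$.*

*Proof.* — If $u$ has this form, then $A(z_1-R)=Sz_2$. Hence $z_2=Az$ and $z_1=Sz+R$, and the gluing is flat.

Conversely, write $\Sigma_1$ as $x_1'=Mx_1+uv$, $z_1=\ell x_1$. The function $\alpha$ of lemma 2 is zero, so $\Sigma_2$ is affine in $u$. Let $z_2$ be a flat output of $\Sigma_2$.

The distribution spanned by $G_0,\dots,G_{b-1}$ is involutive and invariant under translations of $x_1$. Its leaves are therefore the level sets of a map $w=x_1-\tau(x_2)$, and $w'=Mw+\beta(x_2)$. For $k\le b-1$ we have $G_{k+1}w=G_k(w')=h_k\beta$. Thus $\beta$ is a function of $z_2$, and $G_bw$ is a nonzero multiple of $d\beta/dz_2$.

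The distribution spanned by $G_0,\dots,G_b$ is involutive and contains the fibres of $w$, so it projects to a line field in the variable $w$. The direction of $d\beta/dz_2$ thus depends only on $w$, and is constant. After reparametrizing $z_2$, we get $w'=Mw+z_2e+\beta_0$ with $e,\beta_0$ constant.

Put $S(s)=\ell\,\mathrm{adj}(s-M)\,e$ and $R=\ell\tau$. Then $A\,\ell w=Sz_2+c$ for a constant $c$, so that $u=AR+Sz_2+c$. Comparing orders shows that $R$ has order $b-a$.

If $A$ and $S$ had a nonconstant common factor $C$, the nonconstant function $\zeta=(A/C)\ell w-(S/C)z_2$ would satisfy $C(\partial_t)\zeta=c$. This is impossible in a flat system, where differentiation raises the order in the flat output. Finally, $A(0)$ or $S(0)$ is nonzero, so $c$ can be absorbed in $R$ or $z_2$. ∎

### 2.2. Examples with no linear factor

*Example 4.* — For a homothetic system of order $n$, we have $g_0=x$ and $g_k=-M^{k-1}v$ for $k\ge1$. It is flat iff $v,\dots,M^{n-2}v$ are independent. Glue such a system to a homothetic system whose pair $(\tilde M,\tilde v)$ is controllable, with spectrum disjoint from that of $M$. The result is again homothetic and flat. So flat homothetic systems, like flat linear ones, have flat gluings with systems of every order.

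Note that for linear and homothetic systems the $g_i$, $i\ge1$, commute, and $\mathfrak g$ is a solvable Lie algebra. This remains true after an affine change of input.

*Example 5.* — Let $L,E$ be coprime polynomials with $\deg E<\deg L=a$ and $a\ge2$. Let $\phi_1,\phi_2$ be arbitrary non-affine functions, and consider
$$\Sigma_i:\quad u=L(\partial_t)z_i+E(\partial_t)\phi_i(z_i).$$
The gluing satisfies $L(z_1-z_2)=E(\phi_2(z_2)-\phi_1(z_1))$. If $PL+QE=1$ and $z=P(\phi_2(z_2)-\phi_1(z_1))+Q(z_1-z_2)$, then
$$z_1-z_2=Ez,\qquad \phi_2(z_2)-\phi_1(z_1)=Lz .$$
These equations determine $z_1,z_2$ locally wherever $\phi_1'(z_1)\ne\phi_2'(z_2)$. So the gluing is flat.

In state form, $\Sigma_i$ is $x'=Mx+uv-\phi_i(\ell x)e$. The fields $g_0,\dots,g_{a-1}$ are constant, and $[g_{a-1},g_a]$ is a nonzero multiple of $\phi_i''e$. Neither system is equivalent to a linear or homothetic one. Hence $N(a)\ge a+1$.

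*Example 6.* — Let $\Sigma_1$ be $\varphi_j''=u\varphi_j$, $j=1,2$, with Wronskian $1$. It has order $3$ and $\mathfrak g\simeq\mathfrak{sl}_2$, so it is neither linear nor homothetic.

For $b\ge3$, put $\lambda=z_2^{(b-3)}$ and $\rho=(\lambda'+\lambda^2-z_2)^{-1/2}$. The Darboux-type map $\eta\mapsto\rho\,(\eta'-\lambda\eta)$ preserves the Wronskian of two solutions of $\eta''=z_2\eta$. It therefore carries them to the solutions of an equation $\varphi''=u\varphi$, in which $u=\rho''/\rho+\cdots$ has order $b$ in $z_2$.

Take this expression of $u$ as $\Sigma_2$. The gluing is then described by $\eta_j''=z_2\eta_j$ with Wronskian $1$, and has the flat output $\eta_1/\eta_2$. Hence $N(3)=\infty$.

## 3. A rigidity theorem

**Theorem 7.** — *Let $\Sigma_1,\Sigma_2$ be analytic single input systems of orders $a\ge4$ and $b\ge2a+2$. If their gluing is flat, then $\Sigma_1$ is locally equivalent, at generic points, to a linear or a homothetic system.*

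In particular, if four or more systems of order at least $4$ have a flat gluing, then all of them, except possibly the two largest, are linear or homothetic.

The proof finds a common eigenvector of $\mathfrak g_{2a}$, shows that it is an eigenvector of all the $g_i$, and deduces that $\mathfrak g$ has finite dimension.

### 3.1. Flags of subalgebras

We use Lie's description of subalgebras of codimension one, over $\mathbf R$ or $\mathbf C$ (see [4]). Let $\mathfrak h$ have codimension one in a finite dimensional Lie algebra $\mathfrak k$, and let $\mathfrak i$ be the largest ideal of $\mathfrak k$ contained in $\mathfrak h$. Then $\mathfrak k/\mathfrak i$ is one-dimensional, or two-dimensional and nonabelian, or $\mathfrak{sl}_2$. In the last case, $\mathfrak h/\mathfrak i$ is a Borel subalgebra.

A *character* is a linear form that vanishes on brackets.

**Lemma 8.** — *Let $\mathfrak k$ be a real or complex Lie algebra with a derivation $D$ and a basis $g_i=D^ig_0$, $0\le i<n$. Assume that $g_0,\dots,g_k$ span a subalgebra for every $k$. Then either $\mathfrak k\simeq\mathfrak{sl}_2$, or there is a linear form $\chi$ such that*
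$$[X,Y]=\chi(X)Y-\chi(Y)X,\qquad \chi\circ D=0. \tag{1}$$

*Proof.* — Let $\mathfrak h$ be spanned by $g_0,\dots,g_{n-2}$, and let $\pi:\mathfrak k\to\mathfrak k/\mathfrak i$ be the projection. The space $\mathfrak h$ contains no nonzero $D$-stable subspace. So the surjective homomorphisms $\pi_t=\pi\circ e^{tD}$ have no common kernel.

If $\dim\mathfrak k/\mathfrak i=1$, then $\mathfrak k$ is abelian and we take $\chi=0$.

If $\mathfrak k/\mathfrak i\simeq\mathfrak{sl}_2$, then $\mathfrak i$ is $D$-stable, because derivations preserve the radical and the ideals of the semisimple quotient. So $\mathfrak i=0$.

Otherwise, the bracket of $\mathfrak k/\mathfrak i$ is $[P,Q]=\epsilon(P)Q-\epsilon(Q)P$ for a linear form $\epsilon$. The number $\epsilon(\pi_tX)$ is an eigenvalue of $\operatorname{ad}X$ and is continuous in $t$. It is therefore a constant $\chi(X)$, and $\chi\circ D=0$. The bracket formula in (1) holds because it holds after applying each $\pi_t$. ∎

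**Lemma 9.** — *If the fields $g_0,\dots,g_{k+1}$ are independent over the constants and $\mathfrak g_0,\dots,\mathfrak g_{k+1}$ are Lie algebras, then $\mathfrak g_k$ is solvable.*

*Proof.* — For $i<j\le k+1$, write $[g_i,g_j]\equiv\chi_{ij}g_j$ modulo $\mathfrak g_{j-1}$. Applying $D$ gives $\chi_{i,j+1}=\chi_{ij}$ for $j\le k$. Let $\chi$ be the character by which $\mathfrak g_k$ acts on $\mathfrak g_{k+1}/\mathfrak g_k$. It follows that $\mathfrak g_{j-1}$ acts on $\mathfrak g_j/\mathfrak g_{j-1}$ by the restriction of $\chi$.

For $j\le k$, let $\mathfrak i$ be the largest ideal of $\mathfrak g_j$ in $\mathfrak g_{j-1}$. It acts trivially on $\mathfrak g_j/\mathfrak g_{j-1}$, so $\chi$ descends to $\mathfrak g_j/\mathfrak i$. If this quotient were $\mathfrak{sl}_2$, then $\chi$ would vanish on it, whereas a Borel subalgebra $\mathfrak b$ acts nontrivially on $\mathfrak{sl}_2/\mathfrak b$. So $\mathfrak g_j/\mathfrak i$ is solvable, and we conclude by induction on $j$. ∎

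### 3.2. Propagation of an eigenvector

We extend all data holomorphically to an open set of $\mathbf C^a$.

**Lemma 10.** — *Let $g_0,\dots,g_{a-1}$ be a frame. Let $Z\ne0$ be a vector field with $[g_i,Z]=\psi_iZ$ for $i\le2a$, the $\psi_i$ being constants. Then there are constants $\psi_i$ for $i>2a$, a function $y$ and a vector space $V$ of vector fields such that:*

- *$V$ is stable under $\nabla=D+y$, and has a pointwise independent basis $Z,\nabla Z,\dots,\nabla^{r-1}Z$;*
- *$g_iy=\psi_{i+1}$ and $[g_i,v]=\psi_iv$, for all $i\ge0$ and $v\in V$.*

*Proof.* — Write $[X,Z]=\psi(X)Z$ and $Z_l=D^lZ$. By the Leibniz rule, for $X\in\mathfrak g_{2a-l}$,
$$[X,Z_l]=\sum_{m=0}^l(-1)^m\binom lm\psi(D^mX)\,Z_{l-m}. \tag{2}$$
In the same way, if $y$ is a function and $g_iy$ is constant for $i<N$, then
$$g_i(D^my)=(-1)^mg_{i+m}y\qquad(i+m\le N). \tag{3}$$

*Step 1.* Let $r\le a$ be minimal such that $Z_r=\sum_{l<r}\mu_lZ_l$ with functions $\mu_l$. Take the bracket with $X\in\mathfrak g_a$ and compare the coefficients of $Z_{r-m}$. For $1\le m\le r$ we get
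$$X\mu_{r-m}=(-1)^m\binom rm\psi(D^mX)-\sum_{\nu=1}^{m-1}(-1)^\nu\binom{r-m+\nu}{\nu}\mu_{r-m+\nu}\,\psi(D^\nu X).$$
By induction on $m$, there are 1-forms $\omega_1,\dots,\omega_r$ with $\omega_m(X)=\psi(D^mX)$ for all $X\in\mathfrak g_a$. Moreover $\omega_1=dy$, where $y=-\mu_{r-1}/r$.

*Step 2.* We claim that $g_iy=\psi_{i+1}$ for $i<a+r$. This is known for $i\le a$. Suppose it holds for $i<a+m$, where $1\le m<r$. By (3), the forms $(-1)^md(D^my)$ and $\omega_{m+1}$ agree on the frame $g_0,\dots,g_{a-1}$. They therefore agree on $g_a$, which gives $g_{a+m}y=\psi_{a+m+1}$.

*Step 3.* For any vector field $v$,
$$[g_i,\nabla v]=\nabla[g_i,v]-[g_{i+1},v]+(g_iy)\,v. \tag{4}$$
With step 2, this gives $[g_i,\nabla^lZ]=\psi_i\nabla^lZ$ for $i+l\le a+r$. The fields $\nabla^lZ$, $l<r$, are pointwise independent, and $\nabla^rZ$ is a combination of them. Taking brackets with the frame shows that its coefficients are constant. So their span $V$ is $\nabla$-stable.

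By (4) and induction on $i$, we have $[g_i,v]=\Psi_iv$ for all $i$ and all $v\in V$, where
$$\Psi_0=\psi_0,\qquad \Psi_{i+1}=D\Psi_i+g_iy .$$
Taking $v=Z$ gives $\Psi_i=\psi_i$ for $i\le2a$. Hence $g_iy=\psi_{i+1}$ for $i<2a$.

*Step 4.* By (3), the $a+1$ forms $d(D^my)$, $m\le a$, take constant values on the frame. So they are dependent over $\mathbf C$, and the span $\mathcal U$ of $1,y,\dots,D^ay$ is $D$-stable.

The field $g_0$ maps $\mathcal U$ to constants. So does every $g_i$, since $g_{i+1}h=D(g_ih)-g_i(Dh)$. Thus all the $g_iy$ are constant, and by induction $\Psi_{i+1}=g_iy$ for all $i$. ∎

### 3.3. Proof of theorem 7

We first show that **$\mathfrak g$ has finite dimension and all the $\mathfrak g_k$ are Lie algebras.** By lemma 2, $\mathfrak g_k$ is a Lie algebra for $k\le2a+1$. If $g_0,\dots,g_{2a+1}$ are dependent over the constants, then $\mathfrak g=\mathfrak g_{2a}$ and the claim holds.

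Otherwise $\mathfrak g_{2a}$ is solvable, by lemma 9. After complexification, Lie's theorem gives a common eigenvector $Z\in g_j+\mathfrak g_{j-1}$, with $j\le2a$. By lemma 10, formula (2) holds for all $l$ and all $X\in\mathfrak g$. For $k\ge j$, the space $\mathfrak g_k$ is spanned by $\mathfrak g_{j-1}$ and $Z_0,\dots,Z_{k-j}$, so it is a Lie algebra. The span $I$ of the $Z_l$ is a $D$-stable ideal.

Assume now, for a contradiction, that $\dim\mathfrak g=\infty$. The $Z_l$ are then independent over $\mathbf C$, and $\mathfrak g=\mathfrak g_{j-1}\oplus I$. The function $y$ is not constant, since otherwise $I\subset V$. Hence $\psi\circ D\ne0$.

*The structure of $\mathfrak g$.* We have $[Z,Z_{l+1}]=-\psi(Z_{l+1})Z$. Comparing the coefficient of $Z_1$ with (2) gives $\psi(Z_l)=0$. So $I$ is abelian, and $\psi$ is a character of $\mathfrak g/I$.

Apply lemma 8 to $\mathfrak g/I$. The algebra $\mathfrak{sl}_2$ has no nonzero character. If (1) holds with $\chi\neq0$, every character vanishes on $\ker\chi$, hence on the image of $D$. Both cases are thus excluded, and $\mathfrak g/I\simeq\mathfrak g_{j-1}$ is abelian.

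Let $\mathcal Z$ be the distribution spanned by $I$, or equally by $V$. It has rank $r$, and is stable under $D$ and $\operatorname{ad}\mathfrak g$. It is killed by $dy$, since $Z_ly=\psi(Z_{l+1})=0$. So its codimension $p=a-r$ is positive.

*A nonzero bracket.* With $\gamma,\gamma'$ as in lemma 2 iii), put
$$e_0=g_b-\gamma',\qquad e_{i+1}=De_i+[\gamma,e_i].$$
These fields satisfy the conditions of th. 1. By $(*)$, $e_0,\dots,e_{p-1}$ is a frame modulo $\mathcal Z$. We also have $e_i\in g_{b+i}+\mathfrak g_{b+i-1}$, and $e_i\equiv D^ie_0$ modulo $I$.

As $dy\ne0$, some $e_iy=\psi(D^{i+1}e_0)$ with $i<p$ is nonzero. Let $m\le p$ be minimal such that $\kappa=\psi(D^me_0)\ne0$, and set
$$i=\max(0,m-2),\qquad \nu=m-i\le2,\qquad l=b+i-j\ge2 .$$
The components of $e_i$ and $e_{i+1}$ in $I$ have leading terms $Z_l$ and $Z_{l+1}$. By (2), the bracket $W=[e_i,e_{i+1}]$ belongs to $I$ and has the nonzero leading term
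$$(-1)^\nu\kappa\left[\binom{l+1}{\nu}+\binom{l}{\nu-1}\right]Z_{l+1-\nu}.$$

*The case $p\ge2$.* Here $i+1\le p-1$. By involutivity, $W$ lies pointwise in the span of $e_0,\dots,e_{p-1}$, which is transverse to $\mathcal Z$. So $W=0$, a contradiction.

*The case $p=1$.* Here $i=0$ and $r\ge2$, and $d=l+1-\nu\ge2$. The involutive plane field spanned by $e_0,e_1$ meets $\mathcal Z$ in a line. So $[e_0,W]$ is parallel to $W$.

The forms $dy$ and $d(Dy)$ kill $\mathcal Z$ and are constant on the frame $(g_i)$, so $Dy$ is affine in $y$. From $D=\nabla-y$, we get by induction
$$Z_d=(-y)^dZ+(-y)^{d-1}(d\,\nabla Z+c_dZ)+\cdots,\qquad c_d\in\mathbf C .$$
Thus $W=P(y)$, where $P$ is a $V$-valued polynomial whose two leading coefficients are independent. But
$$[e_0,W]=\psi(e_0)P(y)+(e_0y)\,P'(y),\qquad e_0y\ne0 .$$
So $P'$ is parallel to $P$, and $P$ has a constant direction. This contradiction proves the claim.

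*Normal forms.* We return to real coefficients. Since $\dim\mathfrak g\ge a\ge4$, lemma 8 shows that $\mathfrak g$ satisfies (1).

If $\chi=0$, all the $g_i$ are constant in the coordinates defined by the commuting frame, so $f$ is affine. By controllability, translations of $x$ and $u$ remove its constant term. The system is linear.

If $\chi\neq0$, scale $u$ so that $\chi(g_0)=-1$. The abelian ideal $\mathfrak a=\ker\chi$ is spanned by the $g_i$, $i\ge1$. It is $D$-stable and has pointwise rank $a$ or $a-1$.

If the rank is $a$, take coordinates in which $\mathfrak a$ consists of the constant fields. After a translation, $g_0=x$. As $D\mathfrak a\subset\mathfrak a$, the drift is affine, and the system is homothetic.

If the rank is $a-1$, then $g_a$ is a combination of $g_1,\dots,g_{a-1}$. Brackets with the frame show that its coefficients are constant, so $\mathfrak g$ acts simply transitively. There are then coordinates $(\xi,\lambda)\in\mathbf R^{a-1}\times\mathbf R_{>0}$ in which $\mathfrak a$ consists of the translations of $\xi$, and $g_0=(\xi,\lambda)$. Let $M_0$ be the matrix of $D$ on $\mathfrak a$. The field $f-(M_0\xi-g_1,0)$ commutes with $\mathfrak g$, so it is $\lambda$ times a constant vector. Again $f$ is affine, and the system is homothetic. ∎

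## 4. The discretized nonlinear rod

### 4.1. The classification

We number the nodes by their distance to the heater, and consider
$$\begin{aligned}
x_i'&=x_{i-1}+\beta_ix_{i+1}+\phi_i(x_i), &&1\le i\le a,\\
y_i'&=y_{i-1}+\tilde\beta_iy_{i+1}+\tilde\phi_i(y_i), &&1\le i\le b,
\end{aligned} \tag{5}$$
with $x_0=y_0=u$ and $x_{a+1}=y_{b+1}=0$. The $\beta_i,\tilde\beta_i$ are positive constants, and the $\phi_i,\tilde\phi_i$ are analytic. Any positive constant couplings between neighbours reduce to this form by scaling the variables.

A node is *linear* if its function is affine. In that case $d_i$ or $\tilde d_i$ denotes its slope. At a nonlinear node, this number is a free parameter. Define
$$P_{-1}=0,\qquad P_0=1,\qquad P_i=(s-d_i)P_{i-1}-\beta_{i-1}P_{i-2},$$
and $\tilde P_i$ in the same way. Consecutive polynomials are coprime. Put $A=P_a$ and $B=\tilde P_b$. We call node $k$ of the second side a *fold* if $A$ divides $\tilde P_{k-1}$.

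**Theorem 11.** — *Let $3\le a\le b$. System (5) is flat iff one of the following holds, for some choice of the free parameters and possibly after exchanging the sides if $a=b$.*

*i) The first side is linear, all nonlinear nodes are folds, and $\gcd(A,B)=1$.*

*ii) The first side is linear, node $b$ of the second side is nonlinear, all other nonlinear nodes are folds, and $A$ divides $B$.*

*iii) $a=b$, the nonlinear nodes are exactly the two ends, $A=B$ and $P_{a-1}=\tilde P_{a-1}$.*

*In each case there is a flat output that is linear in the state.*

Consider in particular the uniform discretization of [9, § 4], with the usual sign of the Laplacian and with sources:
$$\theta_i'=\theta_{i-1}-2\theta_i+\theta_{i+1}+q_i(\theta_i),\qquad 0\le i\le a+b,\quad i\ne a .$$
Here $\theta_a=u$, $\theta_{-1}=\theta_1$ and $\theta_{a+b+1}=\theta_{a+b-1}$. Each $q_i$ is either zero or non-affine, and in the second case we call it a *source*.

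**Corollary 12.** — *For $3\le a\le b$, this rod is flat iff one of the following holds, up to symmetry.*

*i) $b/a$ is not a quotient of odd integers, and the distance from the heater to each source is a multiple of $2a$. The flat output of the linear rod is then still a flat output.*

*ii) $b/a$ is an odd integer, there is a source at the end $i=a+b$, and the distance from the heater to each other source is a multiple of $2a$.*

*iii) $a=b$, and the sources are exactly at the two ends.*

*Proof.* — Halving the two end temperatures gives the form (5). Changing $\tilde d_k$ at a fold does not change the $\tilde P_i$ modulo $A$, so we may take $\tilde d_k=-2$ there.

When all the parameters equal $-2$, we have $A=2T_a$, $B=2T_b$ and $\tilde P_{k-1}=U_{k-1}$, these being the Chebyshev polynomials in $1+s/2$. Their roots show that:

- $T_a$ divides $U_{k-1}$ iff $2a$ divides $k$;
- $\gcd(T_a,T_b)=1$ iff $b/a$ is not a quotient of odd integers;
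- $T_a$ divides $T_b$ iff $b/a$ is an odd integer.

Changing $\tilde d_b$ replaces $T_b$ by $T_b-\lambda U_{b-1}$. By parity, $T_a$ divides this polynomial only if it divides $T_b$. The statement on the flat output is shown in the proof of th. 11. ∎

The distance $2a$ is that of a round trip along the short side, as in the wave and paper tape description of [9, § 4].

### 4.2. Proof of theorem 11

In this proof, $f$, $g_i$ and $\Gamma_k$ refer to the whole system (5). Let $e_i,\tilde e_i$ be the coordinate vectors, those of missing nodes being zero. Let $J$ be the Jacobian matrix of $f$, with its diagonal replaced by the $d_i,\tilde d_i$.

Identifying $e_i$ with $P_{i-1}$ and $\tilde e_i$ with $\tilde P_{i-1}$, the state space becomes $\mathbf R[s]/(A)\oplus\mathbf R[s]/(B)$. Then $J$ is multiplication by $s$, and $g_0=(1,1)$. Let $C_k$ be the span of $g_0,\dots,J^kg_0$. Vectors of $C_{k-1}$ vanish beyond distance $k$, and for $k\le a$ their $x_k$ and $y_k$ components are equal. Node $k$ is a fold iff $\tilde e_k\in C_{k-1}$.

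Suppose that all nonlinear nodes at distance less than $k$ are folds. By induction, $g_j\equiv J^jg_0$ modulo $C_{j-1}$ for $j<k$. Hence $\Gamma_{k-1}=C_{k-1}$, and for $k\le b$,
$$g_k\equiv J^kg_0+(\phi_k'-d_k)e_k+(\tilde\phi_k'-\tilde d_k)\tilde e_k \pmod{C_{k-1}}. \tag{6}$$
If the system is flat, the bracket with $J^{k-1}g_0$ gives
$$\phi_k''e_k+\tilde\phi_k''\tilde e_k\in\Gamma_k. \tag{7}$$
If $k<b$, the $y_{k+1}$ component shows that this vector even lies in $C_{k-1}$.

**a) The first side is linear.** If all nonlinear nodes are folds, then $\Gamma_k=C_k$ for all $k$. The system is flat iff $g_0$ is cyclic for $J$, that is, iff $\gcd(A,B)=1$. Its flat outputs are then those of the linear system.

Otherwise, let $k$ be the first nonlinear node that is not a fold. If the system is flat, (7) forces $k=b$. Identify the quotient by $C_{b-1}$ with $\mathbf R[s]/(A)$, through $(p,q)\mapsto w=p-q$ with $\deg q<b$. Then $\tilde e_b\mapsto-\tilde P_{b-1}\neq0$ and $J^bg_0\mapsto B$. By (6) and (7), $B$ is a constant multiple of $\tilde P_{b-1}$ modulo $A$. After changing $\tilde d_b$, we obtain ii).

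Conversely, under ii) the space $C_{b-1}$ is $J$-stable, and
$$w'=sw-\big(\tilde\phi_b(y_b)-\tilde d_by_b\big)\tilde P_{b-1}+\text{const}.$$
With the expression in parentheses as input, this is a controllable linear system, since $\tilde P_{b-1}$ is prime to $B$, hence to $A$. Its flat output determines $w$ and $y_b$, and then all the $y_i$, $u$ and the $x_i$.

From now on, the first side has a nonlinear node, and so does the second if $a=b$. Let $k\le a$ be the least distance of a nonlinear node.

**b) The case $k<b$.** We assume flatness and seek a contradiction. By (7), $\phi_k''(x_k)=\tilde\phi_k''(y_k)$ is a nonzero constant, and $h=e_k+\tilde e_k\in C_{k-1}$. After scaling all variables, this constant is $1$. Put
$$X=\phi_k'(x_k),\qquad m=\beta_{k-1}e_{k-1}+e_{k+1},\qquad \ell=x_{k-1}+\beta_kx_{k+1},$$
omitting the terms of index $0$. Define $Y,\tilde m,\tilde\ell$ in the same way on the second side.

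Let $\mathcal N$ be the space of fields of the form $\text{const}+\eta(x_{k+1})e_{k+1}+\tilde\eta(y_{k+1})\tilde e_{k+1}$. Direct computation gives
$$H:=Dh=Xe_k+Y\tilde e_k+m+\tilde m,\qquad DH\equiv K_0-U_0\pmod{\mathcal N},$$
where
$$K_0=\tfrac12X^2e_k+\tfrac12Y^2\tilde e_k+Xm+Y\tilde m,\qquad U_0=\ell e_k+\tilde\ell\tilde e_k .$$
We have $[H,\mathcal N]\subset\mathcal N$, $[H,K_0]=K_0$, and $[H,U_0]\equiv-U_0$ modulo $\mathcal N$. Since $\Gamma_{k+1}$ contains $H$, $DH$ and $[H,DH]$, it contains fields $K\equiv K_0$ and $U\equiv U_0$ modulo $\mathcal N$.

The quotient $\Gamma_{k+1}/C_{k-1}$ has rank $2$, so $H\wedge K\wedge U=0$ modulo $C_{k-1}$. This identity is polynomial in $X,Y$, and the coefficient of $X^2Y^0$ is $\frac12e_k\wedge(m-\tilde m)\wedge U$. The linear forms $x_k-y_k$ and $y_{k+1}$ vanish on $C_{k-1}$ and show that $e_k$ and $m-\tilde m$ are independent modulo $C_{k-1}$. Hence
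$$U\equiv U_1:=\lambda e_k+t\,(m-\tilde m)\pmod{C_{k-1}},\qquad \lambda=\ell-\tilde\ell+\text{const}.$$

The function $t$ is constant. If $k\ge2$, apply the form $x_{k-1}-y_{k-1}$. It kills $e_k$ and $C_{k-1}=C_{k-2}+\mathbf Rh$, is constant on $U$, and is positive on $m-\tilde m$. If $k=1$, the $x_2$ and $y_2$ components show that $t$ is a function of $x_2$ alone and of $y_2$ alone.

It follows that $[H,U_1]=(\text{const}-\lambda)e_k$. As $\lambda$ involves $y_{k+1}$, we get $e_k\in\Gamma_{k+1}$, and then $[e_k,K]=Xe_k+m\in\Gamma_{k+1}$. These two independent fields are tangent to the first side. But $\Gamma_{k+1}$ has rank $k+2$, and its projection on the second side has rank at least $k+1$. This is a contradiction.

**c) The case $k=a=b$.** The nonlinear nodes are the two ends. Put
$$x=x_a,\quad y=y_a,\quad E=P_{a-1},\quad \tilde E=\tilde P_{a-1},\quad \phi=\phi_a-d_ax,\quad \tilde\phi=\tilde\phi_a-\tilde d_ay .$$
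Write the state as $(p,q)$, with degrees less than $a$, and let $w=p-q$. Its coefficient of $s^{a-1}$ is $w_1=x-y$. Let $J_1$ be multiplication by $s$ modulo $A$. Then
$$w'=J_1w+y\,(B-A)+\phi(y+w_1)E-\tilde\phi(y)\tilde E+\text{const}. \tag{8}$$

Under iii), this is a controllable linear system with input $\phi(x)-\tilde\phi(y)$. Its flat output determines this input and $x-y$, hence generically $x$ and $y$. So (5) is flat.

Conversely, let (5) be flat. As $\Gamma_{a-1}=C_{a-1}$, th. 1 shows that (8) is flat with input $y$. So the direction of
$$B-A+\phi'(y+w_1)E-\tilde\phi'(y)\tilde E$$
does not depend on $y$. If iii) fails, there are two possibilities.

- $E=\tilde E$ and $B-A\notin\mathbf RE$. Then $\phi''=\tilde\phi''$ is a nonzero constant.
- $E\ne\tilde E$, so that these monic polynomials are independent. Then $B-A$ lies in their span, since $\phi'$ is not constant. Changing $d_a,\tilde d_a$, we may take $A=B$. Then $\phi''/\phi'=\tilde\phi''/\tilde\phi'$ is a constant $\lambda\ne0$.

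Take as input $v=y$ in the first case, and a suitable multiple of $e^{\lambda y}$ in the second. System (8) becomes
$$w'=J_1w+\pi(w_1)E+\text{const}+v\,e,\qquad e=C+\mu(w_1)E,$$
with $C\ne0$ and $\deg C\le a-2$. In the first case $\mu$ is affine and nonconstant. In the second, $\mu=\kappa e^{\lambda w_1}-1$ with $\kappa\neq0$.

Let $D$ now refer to the drift of this system, and let $\rho$ be the derivative of $w_1$ along that drift. The functions $\rho$ and $w_1$ are independent. Writing $*$ for functions of $w_1$, we find
$$De=J_1C+\mu J_1E+(*-\mu'\rho)E,\qquad [e,De]=\mu\mu'J_1E+\big(*+(\mu'^2-\mu\mu'')\rho\big)E .$$
Flatness requires $e\wedge De\wedge[e,De]=0$. The coefficient of $\rho$ gives
$$C\wedge E\wedge\big[(\mu'^2-\mu\mu'')\,J_1C+\mu(2\mu'^2-\mu\mu'')\,J_1E\big]=0 .$$
The ratio of the two scalar coefficients is $2\mu$ in the first case and $\mu(\mu+2)$ in the second. It is not constant, so the plane spanned by $C$ and $E$ is $J_1$-stable. But $E$ is prime to $A$, hence cyclic, and $a\ge3$. This contradiction ends the proof. ∎

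## 5. The continuous rod

Cases i) and iii) have counterparts for the equation $\partial_t\theta=\partial_\xi^2\theta$, where $\xi$ is the distance to the heater. We use the operators
$$\mathsf C_\xi=\cosh(\xi\partial_t^{1/2}),\qquad \mathsf S_\xi=\partial_t^{-1/2}\sinh(\xi\partial_t^{1/2}).$$
They are power series in $\partial_t$, and act on Gevrey functions of any order in $[1,2)$, as in [7]. These classes are stable under composition with analytic maps. We denote the end temperatures by $z_1,z_2$.

*Example 13.* — Let a rod of length $2a$ be heated at its midpoint, with the radiation condition $\partial_\xi\theta_i(a,t)=-z_i^4$ at both ends. Its Gevrey solutions are
$$\theta_i=\mathsf C_{a-\xi}z_i+\mathsf S_{a-\xi}(z_i^4),\qquad\text{with}\quad \mathsf C_a(z_1-z_2)=\mathsf S_a(z_2^4-z_1^4).$$
By the Bézout relation $\mathsf C_a^2-\partial_t\mathsf S_a^2=1$, the last condition is equivalent to
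$$z_1-z_2=\mathsf S_az,\qquad z_2^4-z_1^4=\mathsf C_az,$$
where $z=\partial_\xi(\theta_1-\theta_2)(0,t)$. These equations determine $z_1,z_2$ locally where $z_1\ne z_2$. There, the difference of the two heat fluxes at the heater is a flat output.

*Example 14.* — Let $a$ and $b>2a$ be coprime integers, not both odd, and let the ends be insulated. Put an analytic point source $q$ at $\xi=2a$ on the long side, so that $\partial_\xi\theta$ drops by $q(\theta)$ there. Then
$$u=\mathsf C_az_1=\mathsf C_bz_2-\mathsf S_{2a}\,q(\mathsf C_{b-2a}z_2).$$
As $\mathsf S_{2a}=2\mathsf C_a\mathsf S_a$, the nonlinear term is divisible by $\mathsf C_a$. The Bézout relation of [9] for $\mathsf C_a$ and $\mathsf C_b$ then gives, as in th. 3, the invertible parametrization
$$z_2=\mathsf C_az,\qquad z_1=\mathsf C_bz-2\mathsf S_a\,q(\mathsf C_{b-2a}\mathsf C_az).$$

## Conclusion

For $a\ge4$ and $b\ge2a+2$, a flat gluing leaves only one nonlinear possibility for the smaller system, the homothetic one. For equal orders, both systems may contain arbitrary functions. We have located the transition within a factor of two, and we do not know whether $N(a)=a+1$ for large $a$.

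For semilinear rods with at least three nodes on each side, there is no gap: one nonlinear node on a strictly shorter side already rules out flatness. In particular, a rod with the same nonlinear reaction at every node is never flat, so refining this discretization cannot extend the method of [9] to such a rod.
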